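\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Norm}[1]{\|#1\|}
\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\W{\mathcal{W}} \def\C{\mathcal{C}}
\def\e{\mathbf{e}} \def\g{\mathbf{g}} \def\s{\mathbf{s}} \def\q{\mathbf{q}}
\def\vv{\mathbf{v}} \def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\y{\mathbf{y}}
\def\z{\mathbf{z}} \def\uu{\mathbf{u}} \def\rr{\mathbf{r}} \def\zero{\mathbf{0}}

\title{Distributed Online Convex Optimization with Compressed Communication:\\ A Short Proof of Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

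\begin{document}
\maketitle

\begin{abstract}
In distributed online convex optimization (D-OCO), several learners use a server to agree on one decision per round. When messages in both directions pass through a $\delta$-contractive compressor, Yang, Li and Zhang proved regret bounds of $O(\delta^{-1/2}\sqrt T)$ for convex losses and $O(\delta^{-1}\log T)$ for strongly convex losses. Their proof uses blocks of rounds, repeated compression and delayed updates. We obtain the same bounds, under the same assumptions, without these devices. The server stores what it receives in a \emph{buffer} and releases a $\delta/2$ fraction of it in each round. Three applications of one scalar recursion then control the compression error, and one inequality gives both regret bounds. That inequality also yields a short proof for the original algorithm. Finally, we give direct proofs of matching lower bounds against an adversary who observes the earlier rounds.
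\end{abstract}

\section{Introduction}

Distributed online convex optimization (D-OCO) describes $n$ learners who process separate data streams and communicate through a server \citep{patel}. In round $t\in[T]$, they all play the same point $\w^t$ of a convex set $\W\subseteq\R^d$, after which an adversary reveals a convex loss $f_i^t$ to learner $i$. Writing $f^t=\frac1n\sum_{i}f_i^t$, the \emph{regret} is
\begin{equation}
R_T=\sum_{t=1}^T f^t(\w^t)-\min_{\w\in\W}\sum_{t=1}^T f^t(\w).
\end{equation}

\citet{source} studied this problem when every message is compressed with ratio $\delta\in(0,1]$. Their first method, D-FTCL, runs Follow-the-Regularized-Leader (FTRL) with error feedback (EF) on the uplink and on the downlink. Each link multiplies the error by $\delta^{-1}$, so the accumulated error is $O(\delta^{-2})$ and the resulting regret bounds are suboptimal. Their main result (Theorems 4.8 and 4.9 there) is that regret $O(\delta^{-1/2}\sqrt T)$ for convex losses and $O(\delta^{-1}\log T)$ for strongly convex losses is attainable. The method that achieves it, D-FTFCL, freezes the decision for $\lceil1/\delta\rceil$ rounds at a time, compresses each vector repeatedly, and works with gradients that are two blocks old. The analysis passes through three virtual decision sequences and second-moment error estimates, and it treats the two classes of losses separately. It is natural to ask: \emph{how much of this construction does the theorem need?}

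We show that one extra linear update in D-FTCL is enough. A single uplink message can be as large as $\delta^{-1}$, but it is a bounded gradient plus a \emph{difference} of consecutive errors. In a moving average over about $\delta^{-1}$ rounds, these differences nearly cancel. The server therefore feeds such an average to the downlink. Both links then have inputs of constant size, and their errors add instead of multiplying.

The proof consists of two short lemmas. Lemma~\ref{lem:error} bounds the undelivered part of the gradient sum by $O(\delta^{-1})$, using the triangle inequality. Lemma~\ref{lem:regret} turns any such bound into a regret bound, using the nonexpansiveness of projections. Together they give the main result with explicit constants (Theorems~\ref{thm:convex} and~\ref{thm:strong}).

Two supplements are not needed for this proof. We derive matching lower bounds against adaptive adversaries (Theorem~\ref{thm:lower}), and we recover the guarantees for D-FTFCL itself, with its original parameters (Theorem~\ref{thm:block}). We do not revisit the offline applications in \citet{source}.

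\section{Related Work}

We recall the closest results and indicate which ingredients we borrow.

\subsection{Distributed Offline Optimization}

EF was introduced by \citet{seide}, analyzed by \citet{stich} and \citet{karimireddy}, and applied in both directions by \citet{tang}. \citet{huang} reduce its error by repeatedly compressing the residual, a routine known as fast compressed communication (FCC). \citet{gao25} combine EF with dual averaging to handle constraints, for smooth losses and an exact downlink. Like them and \citet{source}, we compare the decision with a virtual one computed from exact gradients. Bounding EF errors through first moments is also not new; see \citet{bai}.

Damping has several precedents in compressed optimization. They include the consensus step size of Choco-gossip \citep{koloskova}, the low-pass filter on the local memory in ScaleCom \citep{chen}, and the scaled error term of EControl \citep{gao24}. Our buffer is a linear analogue of the leaky bucket used in traffic shaping \citep{turner}. Our contribution is the observation that such a buffer, placed between two EF stages, makes their errors additive.

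\subsection{Distributed Online Convex Optimization}

For the server model with compression in both directions, the only earlier proof of the optimal rates that we know is that of \citet{source}. Its blocking strategy comes from work on decentralized networks \citep{yangdec}. In the decentralized setting, \citet{zhou} simplify the analysis by means of FTRL, and \citet{yangopt} improve the dependence on the network. Both still update once per block.

Our regret lemma is an inexact version of the standard analysis of proximal FTRL \citep{mcmahan}, which rests on the be-the-leader argument \citep{kalai}. We prove it in full.

\section{Preliminaries}

We work in the setting of \citet{source}. Norms are Euclidean, and $\nabla$ may denote a subgradient.

\begin{ass}[convexity]\label{ass:convex}
There is $\mu\ge0$ such that $f_i^t(\y)\ge f_i^t(\x)+\langle\nabla f_i^t(\x),\y-\x\rangle+\frac\mu2\Norm{\y-\x}^2$ for all $i,t$ and $\x,\y\in\W$. The convex case is $\mu=0$, and the strongly convex case is $\mu>0$.
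\end{ass}

\begin{ass}[bounded gradients]\label{ass:grad}
$\Norm{\nabla f_i^t(\w)}\le G$ for all $i,t$ and $\w\in\W$.
\end{ass}

\begin{ass}[bounded domain]\label{ass:domain}
$\W$ is closed and convex, contains $\zero$, and has diameter at most $D$.
\end{ass}

\begin{ass}[protocol]\label{ass:protocol}
In each round, every learner sends one compressor output to the server, and the server broadcasts one compressor output. The common decision is a function of the earlier broadcasts and, possibly, of an independent random seed.
\end{ass}

\begin{defi}[compressor]
A random map $\C:\R^d\to\R^d$ is $\delta$-contractive, for $\delta\in(0,1]$, if $\E\Norm{\x-\C(\x)}^2\le(1-\delta)\Norm{\x}^2$ for all $\x$.
\end{defi}

Each call to $\C$ uses fresh randomness. The adversary may be adaptive: the losses of round $t$ can depend on everything that happened in earlier rounds, including the compressor's random choices.

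Throughout, $\gamma=\delta/2$. We use two elementary facts. First, by Jensen's inequality and $\sqrt{1-\delta}\le1-\gamma$, every call to $\C$ on a possibly random input $\x$ satisfies
\begin{equation}\label{eq:contract}
\E\Norm{\x-\C(\x)}\le(1-\gamma)\,\E\Norm{\x}.
\end{equation}
Second, for $\theta\in(0,1]$ and $c\ge0$, induction shows that
\begin{equation}\label{eq:rec}
a_1=0\ \text{ and }\ a_{t+1}\le(1-\theta)a_t+c\ \text{ for all }t
\qquad\Longrightarrow\qquad a_t\le c/\theta\ \text{ for all }t.
\end{equation}
Dropping the index $i$ means averaging over the learners, as in $\g^t=\frac1n\sum_i\g_i^t$.

\section{Main Results}

We begin with the buffered method and its guarantees. We then state the lower bounds and return to D-FTFCL. All proofs are in the appendix.

\subsection{Follow-the-Buffered-Compressed-Leader}

To motivate the method, consider the uplink. Under EF, learner $i$ sends $\vv_i^t=\C(\e_i^t+\g_i^t)$ and keeps the remainder as $\e_i^{t+1}$. On average over the learners, the server thus receives
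\[
\vv^t=\g^t+\e^t-\e^{t+1}.
\]
D-FTCL passes $\vv^t$ directly to a second EF stage, whose error $\hat\e^t$ can really be of order $G/\delta^2$. For example, take $n=d=1$, $\rho=\sqrt{1-\delta}$, $\C(x)=(1+\rho)x$ and $g^t=(-1)^tG$. Then $e^{t+1}=-\rho(e^t+g^t)$ and $\hat e^{t+1}=-\rho(\hat e^t+v^t)$, which gives $|\hat e^t|\to\rho(1+\rho)G/(1-\rho)^2$.

The cause is the oscillation of $\e^t-\e^{t+1}$, and we remove it by averaging. In Algorithm~\ref{alg}, the server adds $\vv^t$ to a buffer $\q^t$ and hands only $\gamma\q^t$ to the downlink. The rest stays in the buffer for later rounds. The learners use one update rule for both classes of losses:
\begin{equation}\label{eq:ftrl}
\w^{t+1}=\arg\min_{\w\in\W}\ \Big\langle\sum_{k=1}^t\s^k,\w\Big\rangle+\frac\lambda2\Norm{\w}^2+\frac\mu2\sum_{k=1}^t\Norm{\w-\w^k}^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Distributed Follow-the-Buffered-Compressed-Leader}\label{alg}
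\begin{algorithmic}[1]
\REQUIRE parameters $\lambda$, $\mu$ and $\gamma=\delta/2$, compressor $\C$
\STATE Set $\w^1=\q^1=\hat\e^1=\zero$ and $\e_i^1=\zero$ for all $i$
\FOR{$t=1,\dots,T$}
\STATE Each learner $i$ plays $\w^t$ and observes $\g_i^t=\nabla f_i^t(\w^t)$
\STATE Each learner $i$ sends $\vv_i^t=\C(\e_i^t+\g_i^t)$ and sets $\e_i^{t+1}=\e_i^t+\g_i^t-\vv_i^t$
\STATE The server sets $\q^{t+1}=\q^t+\vv^t-\gamma\q^t$
\STATE The server broadcasts $\s^t=\C(\hat\e^t+\gamma\q^t)$ and sets $\hat\e^{t+1}=\hat\e^t+\gamma\q^t-\s^t$
\STATE Each learner computes $\w^{t+1}$ by \eqref{eq:ftrl}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following guarantees hold for all $n,d,T\ge1$ and every $\delta$-contractive compressor.

\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{ass:convex}--\ref{ass:domain} with $\mu=0$, Algorithm~\ref{alg} with $\lambda=\frac{5G}{D}\sqrt{T/\delta}$ satisfies
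\[
\E[R_T]\le5DG\sqrt{T/\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:strong}
Under Assumptions~\ref{ass:convex}--\ref{ass:domain} with $\mu>0$, Algorithm~\ref{alg} with $\lambda=\mu/\delta$ satisfies
\[
\E[R_T]\le\frac{\mu D^2}{2\delta}+\frac{11G^2}{\mu\delta}\ln(1+\delta T).
\]
\end{theorem}

\begin{remark}
These imply the bounds $O(\delta^{-1/2}DG\sqrt T)$ and $O(\mu^{-1}\delta^{-1}(G+\mu D)^2\log T)$ of \citet{source}. The communication is the same, namely one compressed message per round in each direction.
\end{remark}

\subsection{Lower Bounds}

As in \citet{source}, we use the randomized gossip compressor, which returns its input with probability $\delta$ and $\zero$ otherwise. It is $\delta$-contractive.

\begin{theorem}\label{thm:lower}
For this compressor, there are randomized adaptive adversaries against which every algorithm obeying Assumption~\ref{ass:protocol} has the following regret.
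\begin{enumerate}
\item[(a)] On $\W=[-\frac{D}{2\sqrt d},\frac{D}{2\sqrt d}]^d$, with linear losses of gradient norm $G$ and $T\ge(1-\delta)/\delta$,
\[
\E[R_T]\ge\frac{DG}{4}\sqrt{T/\delta}.
\]
\item[(b)] On $\W=[0,\frac{D}{\sqrt d}]^d$, with $\mu$-strongly convex losses of gradient norm at most $G=\mu D$,
\[
\E[R_T]\ge\frac{\mu D^2}{12\delta}\ln\Big(1+\frac{\delta T}{2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $T\ge1/\delta$, these bounds match Theorems~\ref{thm:convex} and~\ref{thm:strong} up to absolute constants. They are at least as large as those in Theorems 4.4 and 4.5 of \citet{source}, but the adversary is different. The construction there repeats each loss for $\lceil1/\delta\rceil$ rounds and takes the decisions in that interval to be independent of it. Since $1/\delta$ is only the mean waiting time, a message can get through before the interval ends, and we do not see how to justify this independence. We instead draw a new loss after each successful broadcast. Our losses therefore depend on the compressor's past coin flips, and we do not claim the lower bounds for losses chosen independently of those flips.
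\end{remark}

\subsection{The Blocked Algorithm Revisited}

We recall D-FTFCL. Let $L=\lceil1/\delta\rceil$ and, as in \citet{source}, let $L$ divide $T$. FCC is the map $\C_L(\x)=\rr^{L+1}$, where $\rr^1=\zero$ and $\rr^{k+1}=\rr^k+\C(\x-\rr^k)$. The learners play $\w^b$ during the $b$-th block of $L$ rounds, and $\z_i^b$ is the sum of the gradients of learner $i$ in that block. Starting from $\w^1=\e_i^1=\hat\e^1=\zero$, the method computes
\begin{align*}
\vv_i^b&=\C_L(\e_i^b+\z_i^b), & \e_i^{b+1}&=\e_i^b+\z_i^b-\vv_i^b,\\
\s^b&=\C_L(\hat\e^b+\vv^b), & \hat\e^{b+1}&=\hat\e^b+\vv^b-\s^b .
\end{align*}
Each transmission takes one block. Accordingly, $\w^{b+1}$ is given by \eqref{eq:ftrl} with $t=b$, with $\mu L$ in place of $\mu$, and with $\s^{k-2}$ in place of $\s^k$, where $\s^{-1}=\s^0=\zero$. The original parameters correspond to $\lambda=2G\sqrt{LT}/D$ if $\mu=0$, and to $\lambda=0$ if $\mu>0$.

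\begin{theorem}\label{thm:block}
Under Assumptions~\ref{ass:convex}--\ref{ass:domain}, D-FTFCL satisfies $\E[R_T]\le13DG\sqrt{T/\delta}$ if $\mu=0$, and $\E[R_T]\le\frac{30G^2}{\mu\delta}(1+\ln T)$ if $\mu>0$.
\end{theorem}

\section{Conclusion and Future Work}

The optimal regret for D-OCO with compression in both directions follows from plain error feedback and one buffer at the server. The buffer keeps the undelivered gradient sum at $O(G/\delta)$, and this is the only property of the communication that FTRL needs. Two questions remain. One is whether a buffer can also replace blocking on decentralized networks without worsening the dependence on the spectral gap. The other is the exact dependence on $\delta$ when the losses are independent of the compressor's randomness.

\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorems~\ref{thm:convex} and~\ref{thm:strong}}

We use two lemmas, both proved in Appendix~\ref{app:lemmas}. The first concerns only the communication.

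\begin{lem}\label{lem:error}
Under Assumption~\ref{ass:grad}, Algorithm~\ref{alg} satisfies $\E\Norm{\sum_{k<t}(\g^k-\s^k)}\le10G/\delta$ for every $t$.
\end{lem}

The second is deterministic and concerns only the update rule.

\begin{lem}\label{lem:regret}
Let Assumption~\ref{ass:domain} hold, and let $\lambda,\mu\ge0$ with $\lambda+\mu>0$. Let $\w^1=\zero$, and define $\w^{t+1}$ by \eqref{eq:ftrl} from arbitrary vectors $\s^1,\s^2,\dots$. Suppose that $\Norm{\g^t}\le G$ and
\begin{equation}\label{eq:minorant}
f^t(\w)\ge f^t(\w^t)+\langle\g^t,\w-\w^t\rangle+\tfrac\mu2\Norm{\w-\w^t}^2\qquad\text{for all }\w\in\W,\ t\in[T].
\end{equation}
Then, with $\Delta^t=\g^t+\sum_{k<t}(\g^k-\s^k)$,
\[
R_T\le\frac{\lambda D^2}{2}+G\sum_{t=1}^T\frac{\Norm{\Delta^t}}{\lambda+\mu t}.
\]
\end{lem}

Averaging Assumptions~\ref{ass:convex} and~\ref{ass:grad} over the learners gives \eqref{eq:minorant} and $\Norm{\g^t}\le G$. By Lemma~\ref{lem:error}, $\E\Norm{\Delta^t}\le11G/\delta$. Hence
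\[
\E[R_T]\le\frac{\lambda D^2}{2}+\frac{11G^2}{\delta}\sum_{t=1}^T\frac1{\lambda+\mu t}.
\]
For $\mu=0$ and $\lambda=\frac{5G}{D}\sqrt{T/\delta}$, the right side equals $(\frac52+\frac{11}5)DG\sqrt{T/\delta}$, which proves Theorem~\ref{thm:convex}. For $\mu>0$ and $\lambda=\mu/\delta$, the sum is at most $\int_0^T\frac{dx}{\lambda+\mu x}=\frac1\mu\ln(1+\delta T)$, which proves Theorem~\ref{thm:strong}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a round \emph{successful} if the coin of the server's compressor lets the input through. Let $m_t$ be the number of successful rounds before round $t$, so $\E[m_t]=\delta(t-1)$. Let $\omega$ collect all the randomness of the algorithm and the compressor, and let $\uu=(1,\dots,1)/\sqrt d$. The adversary draws labels $z_1,z_2,\dots$ independently of $\omega$. In round $t$, it gives every learner the loss $h(\cdot,z_{m_t+1})$, with $h$ specified below.

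The rounds up to the last success before $t$ use only the labels $z_1,\dots,z_{m_t}$, and all broadcasts since then are $\zero$. By Assumption~\ref{ass:protocol},
\begin{equation}\label{eq:blind}
\w^t\text{ is a function of }\omega\text{ and }z_1,\dots,z_{m_t}.
\end{equation}

\emph{(a)} Take independent uniform signs $z_k$ and $h(\w,z)=Gz\langle\uu,\w\rangle$. By \eqref{eq:blind}, $\E[f^t(\w^t)\mid\omega]=0$. Let $N_k$ be the number of rounds that use $z_k$, for $k\le K:=m_T+1$. These numbers are determined by $\omega$ and sum to $T$. One of the points $\pm\frac D2\uu\in\W$ has total loss $-\frac{DG}2|\sum_kN_kz_k|$. Khintchine's inequality \citep{szarek} states that $\E|\sum_ka_kz_k|\ge(\frac12\sum_ka_k^2)^{1/2}$ for all real $a_k$. Applying it given $\omega$, and then using $\sum_kN_k^2\ge T^2/K$ and Jensen's inequality, we get
\[
\E[R_T]\ge\frac{DG}{2}\,\E\Big[\frac{T}{\sqrt{2K}}\Big]\ge\frac{DGT}{2\sqrt{2\E[K]}}.
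\]
The claim follows from $\E[K]=1-\delta+\delta T\le2\delta T$.

\emph{(b)} We use the classical Bayesian argument for the square loss \citep[see][]{vovk}. Draw $p$ uniformly from $[0,1]$ and, given $p$, draw independent Bernoulli($p$) labels. Take $h(\w,z)=\frac\mu2\Norm{\w-Dz\uu}^2$, whose gradient has norm at most $\mu D$ on $\W$. We compare with the point $Dp\uu\in\W$. Given $\omega$, $p$ and $z_1,\dots,z_{m_t}$, the decision $\w^t$ is fixed by \eqref{eq:blind} and the current label has mean $p$. Therefore
\[
\E\big[f^t(\w^t)-f^t(Dp\uu)\big]=\frac\mu2\,\E\Norm{\w^t-Dp\uu}^2\ge\frac{\mu D^2}{2}\,\E\Big[\Big(\frac{\langle\uu,\w^t\rangle}{D}-p\Big)^2\Big].
\]
Given $\omega$, the quantity $\langle\uu,\w^t\rangle/D$ is an estimator of $p$ from $m=m_t$ labels. Its mean squared error is at least that of the posterior mean $(1+z_1+\dots+z_m)/(m+2)$, which is
\[
\int_0^1\frac{mp(1-p)+(1-2p)^2}{(m+2)^2}\,dp=\frac1{6(m+2)}.
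\]
Summing over $t$ and using Jensen's inequality gives
\[
\E[R_T]\ge\frac{\mu D^2}{12}\sum_{t=1}^T\frac1{\delta(t-1)+2}\ge\frac{\mu D^2}{12}\int_0^T\frac{dx}{\delta x+2},
\]
which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:block}}

Applying \eqref{eq:contract} $L$ times and using $(1-\gamma)^L\le e^{-1/2}\le\frac23$, we have $\E\Norm{\x-\C_L(\x)}\le\frac23\E\Norm{\x}$. We also have $\Norm{\z_i^b}\le LG$ and $\vv^b=\z^b+\e^b-\e^{b+1}$. The triangle inequality and \eqref{eq:rec} with $\theta=\frac13$ now give, in turn,
\[
\E\Norm{\e_i^b}\le2LG,\qquad \E\Norm{\vv^b}\le5LG,\qquad \E\Norm{\hat\e^b}\le10LG.
\]
Apply Lemma~\ref{lem:regret} to the $T/L$ block sums of the losses, with gradients $\z^b$, constants $LG$ and $\mu L$, and the shifted vectors $\s^{b-2}$. For $b\ge3$,
\[
\Delta^b=\sum_{k\le b}\z^k-\sum_{k\le b-3}\s^k=\z^b+\z^{b-1}+\z^{b-2}+\e^{b-2}+\hat\e^{b-2},
\]
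and $\Norm{\Delta^b}\le2LG$ for $b\le2$. Thus $\E\Norm{\Delta^b}\le15LG$ for all $b$, and
\[
\E[R_T]\le\frac{\lambda D^2}2+15L^2G^2\sum_{b=1}^{T/L}\frac1{\lambda+\mu Lb}.
\]
The right side equals $\frac{17}2DG\sqrt{LT}$ if $\mu=0$, and is at most $15LG^2(1+\ln T)/\mu$ if $\mu>0$. Both claims follow from $L\le2/\delta$. \qed

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:error}}

Adding the updates of $\e$, $\q$ and $\hat\e$ and summing over the rounds gives
\[
\sum_{k<t}(\g^k-\s^k)=(\e^t+\q^t)+\hat\e^t .
\]
We apply \eqref{eq:rec} three times with $\theta=\gamma$.

\emph{Uplink.} By \eqref{eq:contract}, $\E\Norm{\e_i^{t+1}}\le(1-\gamma)\E\Norm{\e_i^t}+G$ for each $i$. Hence $\E\Norm{\e^t}\le G/\gamma$.

\emph{Buffer.} The message $\vv^t$ cancels in the sum of the first two updates:
\[
\e^{t+1}+\q^{t+1}=(1-\gamma)(\e^t+\q^t)+(\gamma\e^t+\g^t).
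\]
The last bracket has expected norm at most $2G$. Hence $\E\Norm{\e^t+\q^t}\le2G/\gamma$.

\emph{Downlink.} The two previous bounds give $\E\Norm{\gamma\q^t}\le3G$. By \eqref{eq:contract}, $\E\Norm{\hat\e^{t+1}}\le(1-\gamma)\E\Norm{\hat\e^t}+3G$. Hence $\E\Norm{\hat\e^t}\le3G/\gamma$.

The total is at most $2G/\gamma+3G/\gamma=10G/\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}

All minima are over $\W$. For $t\ge0$, define
\[
F_t(\w)=\frac\lambda2\Norm{\w}^2+\sum_{k=1}^t\Big(\langle\g^k,\w-\w^k\rangle+\frac\mu2\Norm{\w-\w^k}^2\Big),
\]
and for $t\ge1$ let $\y^t$ be its minimizer. Then $\min F_0=0$ and $\min F_t=F_t(\y^t)\ge\min F_{t-1}-G\Norm{\y^t-\w^t}$. By \eqref{eq:minorant}, every $\w\in\W$ therefore satisfies
\[
\sum_{t=1}^T\big(f^t(\w^t)-f^t(\w)\big)\le\frac\lambda2\Norm{\w}^2-F_T(\w)\le\frac{\lambda D^2}2+G\sum_{t=1}^T\Norm{\y^t-\w^t}.
\]

It remains to bound $\Norm{\y^t-\w^t}$. The point $\w^t$ minimizes the objective in \eqref{eq:ftrl} for round $t-1$; this also holds for $t=1$, when the sums are empty. It minimizes $\frac\mu2\Norm{\w-\w^t}^2$ as well. So it minimizes the sum of the two, which is $F_t(\w)-\langle\Delta^t,\w\rangle$ up to a constant. Completing the square, write $F_t(\w)=\frac{\lambda+\mu t}2\Norm{\w-\x}^2+\text{const}$ with $\x\in\R^d$. In terms of the Euclidean projection $\Pi_\W$,
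\[
\y^t=\Pi_\W(\x),\qquad \w^t=\Pi_\W\Big(\x+\frac{\Delta^t}{\lambda+\mu t}\Big).
\]
Since $\Pi_\W$ is nonexpansive, $\Norm{\y^t-\w^t}\le\Norm{\Delta^t}/(\lambda+\mu t)$. \qed

\end{document}
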